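# Sharp Limits of Flat and K-Class Pricing for Delay-Sensitive Users in Cognitive Radio Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tran, Hong, Han and Lee optimize a flat admission price for delay-sensitive secondary users (SUs) who share a channel with general renewal ON–OFF primary traffic. We determine how much a richer tariff can add. SUs have a common reward and bounded private waiting costs, assumed regular when the objective is revenue. The benchmark is the best incentive-compatible mechanism with state-independent admission and size-blind scheduling, non-preemptive among SUs unless job sizes are exponential. For both revenue and welfare, a menu of $K$ items secures a fraction $K/(K+1)$ of this benchmark. We construct instances showing that this fraction is best possible for all $K$ simultaneously. If the (virtual) waiting costs vary by a factor of at most $R\ge2$, the worst-case loss is $\Theta(\min\{1/K,\ln R/K^2\})$. For the uniform waiting costs of Tran et al., the optimal flat price can be improved by a factor of at most $4/3$, and this constant is sharp. With exponential job sizes and idle periods, the worst-case loss is $\Theta(K^{-2})$ and the sharp guarantee of a flat price is $0.7044\ldots$

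## I. Introduction

In shared-use dynamic spectrum access, an operator sells secondary users (SUs) the time that primary users (PUs) leave idle. SUs differ in how much they dislike delay, and the operator cannot observe these differences. Tran, Hong, Han and Lee [1] model this market as an unobservable queue whose server is interrupted by a general ON–OFF renewal process. They find the revenue-optimal and socially optimal admission prices when every SU pays the same fee and is served first-come-first-served (FCFS).

The operator could instead sell priorities, auction queue positions, admit SUs by lottery, or delay some of them on purpose. We ask how much these instruments can gain over the flat price of [1], and how many service classes are needed to collect the gain. Throughout, admission is independent of the system state, and the scheduler does not see job sizes. Section III gives the full assumptions. We examine three types of market.

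In the first, both the channel and the waiting-cost distribution are general. The worst-case loss of $K$ classes is exactly $1/(K+1)$. In particular, the best possible bound on the gain over a flat price is a factor of two. The lower bound uses exponential busy periods and idle periods with a truncated $1/z$ tail. It shows that the familiar $K^{-2}$ rate for coarse priority service does not hold uniformly. We also determine, up to constants, how the loss moves from $K^{-2}$ to $K^{-1}$ as waiting costs become more dispersed.

In the second, the channel is general and waiting costs are uniform, as in [1]. Here $K$ classes secure a fraction $\cos^2(\pi/(4K+2))$ of the optimum. For a flat price this is $3/4$, and channels with two-phase hyperexponential idle periods show that $3/4$ cannot be raised.

In the third, job sizes and idle periods are exponential and waiting costs are general. The loss is at most $36/(5K+6)^2$, and we find its exact worst case for a flat price. Thus the general idle periods allowed in [1] change the order of the number of classes an operator needs.

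Section II discusses related work and Section III sets up the model. Section IV develops the delay and pricing analysis. Sections V–VII treat the three markets, Section VIII evaluates the bounds, and Section IX concludes. Proofs are in the appendices.

## II. Related Work

Priority pricing with private delay costs is well understood when the menu is unrestricted [2], [3]. We use two standard tools from that literature: virtual costs [4] and lower bounds on the delay of each subset of users [5].

The closest work concerns coarse menus. Chao and Wilson [6] and Wilson [7] show that $K$ priority classes lose $O(K^{-2})$ of the surplus in smooth rationing models. McAfee [8] shows, under hazard-rate conditions, that two classes capture half of the gain from assortative matching. For queues, Nazerzadeh and Randhawa [9] prove that two grades are asymptotically near-optimal in large systems. Gurvich, Lariviere and Ozkan [10] also find that very coarse schemes perform well. In both papers, waiting costs are tied to valuations. Our bounds instead hold uniformly over loads, waiting-cost distributions and interruption processes, and come with matching examples.

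Jin and Li [11] obtain a $\Theta(1/K)$ loss for $K$ posted prices in a large market with limited inventory. Their argument pays for pooling by excluding some demand, as does our Lemma 4. Their model has no queue or self-selection among classes, and their exact constants are for $K\le2$. Tight queueing bounds are also known for other comparisons, including static against dynamic prices [12] and private against public types when service depth is chosen [13]. To our knowledge, the sharp worst-case comparison of flat or $K$-class pricing with the optimal priority mechanism is new. For a flat price, this appears to be so even in the M/M/1 queue.

Queues with interruptions have explicit mean delays when idle periods are exponential [14], [15]. For general idle periods, successive effective service times are dependent [16], so the Pollaczek–Khinchin expression in [1] is an approximation. We work with the exact delay, using Loynes' construction [17] and the two-state fluid model of Kella and Whitt [18].

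## III. System Model

### A. SUs

SUs arrive as a Poisson process of rate $\lambda$. Job sizes are i.i.d. copies of $X>0$ with finite mean. Each SU has a private waiting cost $\theta\ge0$, drawn from a bounded distribution independently of its job size. An admitted SU with mean delay $d$ and payment $c$ has utility $V-\theta d-c$. An SU that balks has utility zero.

We label SUs by a *rank* $u$, uniform on $[0,\lambda]$, and write $\theta(u)$ for the corresponding nondecreasing quantile function. SUs with ranks in a set $A$ then arrive at rate $|A|$.

### B. Shared-Use Operator

The channel is a stationary alternating renewal process, independent of the SUs. Its ON (busy) periods $Y$ and OFF (idle) periods $Z$ have finite means. Jobs are served at unit rate in OFF periods and resume after interruptions.

**Definition 1.** A *mechanism* consists of an admission probability $x(u)$ and an expected payment $c(u)$ for each reported rank, together with a scheduler. We require the following.

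- Admission is independent of the state of the queue and the channel.
- The scheduler may use reports, past events and the channel, and it may randomize or idle. It does not know job sizes. It may preempt one SU for another only if $X$ is exponential.
- The system has a steady state with a finite mean number of jobs.
- Let $D(u)$ be $x(u)$ times the mean delay of an admitted job with report $u$. Then $v=u$ maximizes $Vx(v)-\theta(u)D(v)-c(v)$, and the maximum $U(u)$ is nonnegative.

A mechanism is a *$K$-item menu* if $(x,D,c)$ takes at most $K$ values other than $(0,0,0)$.

The *value* of a mechanism is either its welfare $\int(Vx-\theta D)\,du$ or its revenue $\int c\,du$. Fix one objective. Let $W$ be the supremum of the value over all mechanisms, and $W_K$ the supremum over $K$-item menus. We assume $W>0$ and call $1-W_K/W$ the *loss*.

### C. Cost Curve

Define
$$
\Psi(u)=\int_0^u\theta(v)\,dv\quad\text{for welfare},\qquad \Psi(u)=u\,\theta(u)\quad\text{for revenue}.
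$$
For welfare, $\Psi$ is convex with bounded slope. For revenue we assume this, and call the distribution *regular*. This is the usual condition that the virtual cost is nondecreasing, together with boundedness.

Let $\psi$ be the right derivative of $\Psi$. It is the waiting cost for welfare and the virtual cost for revenue. Every nondecreasing convex Lipschitz $\Psi$ with $\Psi(0)=0$ arises for either objective: take $\theta=\psi$ or $\theta(u)=\Psi(u)/u$. Uniform costs on $[0,\theta_{\rm up}]$ give a multiple of $u^2$ in both cases.

With $P=\int_0^\lambda x\,du$, every mechanism satisfies
$$
\text{value}\le VP-\int_0^\lambda\psi(u)D(u)\,du. \tag{1}
$$
For welfare this is an identity. For revenue, the envelope argument [4] gives $U(u)\ge\int_u^\lambda D\,d\theta$. Integrating $c=Vx-\theta D-U$ then yields (1).

## IV. Delay and Pricing Analysis

### A. Queueing Delay Analysis

Let $L(s)\in[0,\infty]$ be the steady-state mean number of jobs in the FCFS queue with arrival rate $s$. By Little's law, its mean delay is $L(s)/s$. The following lemma is proved in Appendix A.

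**Lemma 1.** *(a) $L$ is convex and nondecreasing, $L(0)=0$, and $L$ is continuous on the interval where it is finite.*

*(b) Every mechanism satisfies $\int_A D\ge L(\int_A x)$ for every measurable set $A$ of ranks.*

Our examples need delay curves far from the Pollaczek–Khinchin shape. Appendix B constructs them.

**Lemma 2.** *Fix $a>0$. Each of the functions $e^q-1$ and $(q-1)_+$ is a uniform limit on $[0,a]$ of rescaled delay curves $q\mapsto L(\varepsilon q)/C$. The queues can be chosen with exponential $X$, exponential $Y$, and $Z$ a mixture of exponentials. For $(q-1)_+$, two phases suffice.*

### B. Optimal Pricing Mechanisms

A *profile* is a continuous, convex, nondecreasing function that vanishes at zero. For profiles $f,g$, let
$$
\langle f,g\rangle_Q=\int_0^Q f'(u)\,g'(Q-u)\,du=\int_{[0,Q)}f(Q-v)\,dg'(v). \tag{2}
$$
Here $dg'$ is a nonnegative measure that includes an atom $g'(0)$ at zero. The pairing is symmetric. By the second expression, it is nondecreasing in each argument under the pointwise order.

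For a partition $\pi$ given by $0=u_0<\dots<u_k=Q$, let $\Delta_i=u_i-u_{i-1}$. Let $f_\pi$ be the linear interpolant of $f$ at these points, and let $\pi^*$ be the reflected partition $\{Q-u_i\}$. Then
$$
\langle f_\pi,g\rangle_Q=\sum_i\frac{\big(f(u_i)-f(u_{i-1})\big)\big(g(Q-u_{i-1})-g(Q-u_i)\big)}{\Delta_i}=\langle f,g_{\pi^*}\rangle_Q. \tag{3}
$$
Define
$$
B(g)=\sup_P\{VP-\langle\Psi,g\rangle_P\},\qquad B_K(g)=\sup_{Q,\pi}\{VQ-\langle\Psi_\pi,g\rangle_Q\}.
$$
Here $P$ and $Q$ range over the points of $[0,\lambda]$ where $g$ is defined and finite, and $\pi$ has at most $K$ cells. The next three lemmas are proved in Appendix C.

**Lemma 3.** *(a) $W\le B(L)$ and $W_K\le B_K(L)$.*

*(b) If $K=1$ or $X$ is exponential, then $W_K=B_K(L)$. It suffices to post prices for at most $K$ FCFS classes under strict preemptive priority.*

*(c) For arbitrary $X$, each mechanism has an associated profile $g$ such that its value is at most $B(g)$ and $W_K\ge B_K(g)$ for every $K$.*

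By part (b), $W_1$ is the value of the best flat FCFS price. This is the quantity optimized in [1], evaluated with the exact delay.

**Lemma 4.** *Let $0<\delta<1$ and $r=1-\delta$, and let $g$ be a profile.*

*(a) Let $f$ be either $\Psi$ or $g$. Suppose that for every admissible $P>0$ there is a partition $\pi$ of $[0,rP]$, with at most $K$ cells, such that*
$$
f_\pi(u)\le r\,f(u+\delta P)\qquad(0\le u\le rP). \tag{4}
$$
*Then $B_K(g)\ge rB(g)$. If $f=\Psi$, then also $W_K\ge rW$.*

*(b) Every profile satisfies (4) with $\delta=1/(K+1)$ and equal cells.*

Condition (4) says that turning away a fraction $\delta$ of the traffic pays for pooling the rest into $K$ classes. The last lemma lets us compute examples directly with the limit curves.

**Lemma 5.** *Let $g$ be one of the two functions in Lemma 2. Take a cost curve on $[0,a]$ and a reward for which $B(g)>0$. For every $\eta>0$ and either objective, there is an instance with a queue from Lemma 2 and a rescaled copy of this cost curve such that*
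$$
|W_K/W-B_K(g)/B(g)|\le\eta\quad\text{for all }K.
$$

## V. Type I: General Channel and General Waiting Costs

Our main result is proved in Appendix D.

**Theorem 1.** *In the model of Section III, for either objective and every $K\ge1$,*
$$
W_K\ge\frac{K}{K+1}\,W.
$$
*For every $\eta>0$ and either objective, there is an instance with exponential $X$ and $Y$, and with $Z$ a mixture of exponentials, in which*
$$
W_K\le\Big(\frac K{K+1}+\eta\Big)W\qquad\text{for all }K\ge1.
$$

In the example, costs grow like $e^u$ with the rank, while optimal delays fall like $e^{-u}$. Pooling a long interval of $\Delta$ ranks multiplies its cost by roughly $e^\Delta$. To offset this, the operator must give up about $\Delta$ units of traffic, which is one more class-width.

This example uses widely dispersed costs. The next theorem, proved in Appendix E, shows how much dispersion is needed. We say that an instance has *spread at most $R$* if $\psi(0)>0$ and $\psi\le R\,\psi(0)$.

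**Theorem 2.** *Let $R\ge2$ and $K\ge1$. For either objective, the supremum $\Lambda(K,R)$ of the loss over instances with spread at most $R$ satisfies*
$$
\frac1{100}\min\Big\{\frac1K,\frac{\ln R}{K^2}\Big\}\le\Lambda(K,R)\le\min\Big\{\frac1{K+1},\frac{400\ln R}{K^2}\Big\}.
$$

For small $\epsilon$, guaranteeing a loss of at most $\epsilon$ therefore takes $\Theta(\min\{1/\epsilon,\sqrt{\ln R/\epsilon}\})$ classes.

## VI. Type II: General Channel and Uniform Waiting Costs

We now specialize to the shared-use monopoly of [1]. The proof is in Appendix F.

**Theorem 3.** *Let waiting costs be uniform on $[0,\theta_{\rm up}]$. For arbitrary $X,Y,Z$ and either objective,*
$$
W_K\ge\cos^2\!\Big(\frac{\pi}{4K+2}\Big)W.
$$
*In particular, $W\le\frac43W_1$. For either objective, the constant $4/3$ cannot be lowered, even when $X$ and $Y$ are exponential and $Z$ is a mixture of two exponentials.*

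So no mechanism of Definition 1 improves on the revenue-optimal or socially optimal flat price by more than one third. Improvements arbitrarily close to one third occur.

## VII. Type III: Exponential Jobs and Idle Periods

Suppose that $Z$ is exponential and $\mathbf E[Y^2]<\infty$. Let $X_e$ be the effective service time, including interruptions. Put
$$
m=\mathbf E[X_e]=\mathbf E[X]\Big(1+\frac{\mathbf E[Y]}{\mathbf E[Z]}\Big),\qquad \gamma=\frac{\mathbf E[Y^2]}{2(\mathbf E[Y]+\mathbf E[Z])}.
$$
For $sm<1$, the classical breakdown formula [14], [15] gives the mean delay as
$$
m+\gamma+\frac{s\,\mathbf E[X_e^2]}{2(1-sm)}.
$$
If $X$ is exponential, then $\mathbf E[X_e^2]=2m(m+\gamma)$, and hence
$$
L(s)=\frac{(m+\gamma)s}{1-sm}. \tag{5}
$$
This is a rescaled M/M/1 curve. The next theorem, proved in Appendix G, therefore also covers the uninterrupted M/M/1 queue.

**Theorem 4.** *Let $X$ and $Z$ be exponential, with $\mathbf E[Y^2]<\infty$. The following hold for either objective.*

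*(a) $W_K\ge\big(1-36/(5K+6)^2\big)W$.*

*(b) $W_1\ge(1-\delta_*)W$, where $\delta_*=0.2955\ldots$ is the real root of $\delta^3+\delta^2+3\delta=1$. Some instance attains equality.*

*(c) There is an instance with uniform costs whose loss is $\Omega(K^{-2})$. Thus the order of the loss in (a) and in Theorem 3 is optimal.*

## VIII. Numerical Results

Table I evaluates the guarantees of Theorems 1, 3 and 4.

**Table I. Guaranteed fraction of the optimum, rounded down. A star marks a guarantee proved sharp.**

| Market | $K=1$ | $K=2$ | $K=3$ | $K=5$ | $K=10$ |
|---|---|---|---|---|---|
| Type I | 0.500* | 0.666* | 0.750* | 0.833* | 0.909* |
| Type II | 0.750* | 0.904 | 0.950 | 0.979 | 0.994 |
| Type III | 0.704* | 0.859 | 0.918 | 0.962 | 0.988 |

To guarantee 99% of the optimum, 8 classes suffice in a Type II market and 11 suffice in a Type III market. In a Type I market, 99 classes are necessary and sufficient. By Theorem 2, a loss of order $1/K$ requires a spread exponential in $K$.

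## IX. Conclusion

Against mechanisms with state-independent admission and size-blind scheduling, the worst-case loss of $K$ classes is exactly $1/(K+1)$. With the uniform costs of [1], the sharp bound on the gain over a flat price is $4/3$. Uniform costs reduce the worst-case loss to order $K^{-2}$, and so do exponential jobs and idle periods. The exact constants for $K\ge2$ in these two cases remain open. Our bounds do not cover admission that depends on the queue or the channel.

## Appendix A: Proof of Lemma 1

(a) Let $S(t)$ be the OFF time in $[-t,0]$, and let $\tau(w)=\min\{t:S(t)\ge w\}$. Construct the steady state by starting empty in the remote past [17].

Consider a job arriving at time $-t$. Its predecessors arrive at times $-t-\Gamma_n/s$, where $\Gamma_1,\Gamma_2,\ldots$ are the points of a unit Poisson process. Put $\Gamma_0=0$, and let $X_0,X_1,\ldots$ be the corresponding sizes. The job is present at time zero exactly when, for some $n\ge0$,
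$$
X_0+\dots+X_n>S(t+\Gamma_n/s).
$$
Equivalently, $t<\sup_n[\tau(X_0+\dots+X_n)-\Gamma_n/s]$. Integrating the probability of this event against the arrival intensity $s\,dt$ gives
$$
L(s)=\mathbf E\sup_{n\ge0}\big[s\,\tau(X_0+\dots+X_n)-\Gamma_n\big].
$$
This expression is convex and nondecreasing in $s$, and it vanishes at zero. It is lower semicontinuous by Fatou's lemma, hence continuous on the interval where it is finite.

(b) Admitted jobs with ranks in $A$ form a Poisson process of rate $s=\int_Ax$, independent of the channel. Compare those arriving after time zero with an initially empty FCFS queue that serves only them, on the same channel.

Suppose the scheduler is non-preemptive. Since it does not know sizes, we may assign the $j$th term of an i.i.d. sequence to the $j$th of these jobs to enter service, in both systems. That service starts no earlier than the $j$th arrival and the $(j-1)$th completion. By induction, the $j$th completion is no earlier than in the reference queue.

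If $X$ is exponential, generate completions in both systems from one Poisson clock that runs in OFF periods. The reference queue uses every tick at which it is nonempty, so it never holds more jobs.

In either case, the mean number in the reference queue increases to $L(s)$ with time. By Little's law, the mean number of jobs from $A$ in the mechanism is $\int_AD$. ∎

## Appendix B: Proof of Lemma 2

*Fluid limit.* Let $X$ be exponential with mean one and $Y$ exponential with mean $M$. Let $Z=MZ_0$, where $Z_0$ has finite mean. Define
$$
H(w)=\frac{1-\mathbf E e^{-wZ_0}}{w}.
$$
This function decreases strictly from $\mathbf EZ_0$ to $0$. For $0<s/(1-s)<\mathbf EZ_0$, let $w(s)$ solve $H(w)=s/(1-s)$. We claim that
$$
\lim_{M\to\infty}\frac{L(s)}M=\frac1{(1+\mathbf EZ_0)\,w(s)}. \tag{6}
$$

First take $M=1$ and let $\ell(s)=\mathbf E\sup_{t\ge0}[st-S(t)]$. The path $st-S(t)$ has negative drift. It rises by exponential amounts of mean $s$ and falls by amounts distributed as $(1-s)Z_0$.

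Let $p>0$ be the probability that, after a rise ends, the path never exceeds its current level. Starting in an ON period, the supremum is a geometric sum of exponentials, so it is exponential with rate $\xi=p/s$. Conditioning on the next fall gives $p=1-\mathbf Ee^{-\xi(1-s)Z_0}$. Hence $(1-s)\xi=w(s)$.

Starting in a stationary OFF period, the path returns to zero with probability $H(w(s))/\mathbf EZ_0$. Averaging over the two initial states,
$$
\ell(s)=\frac{1+H(w(s))}{(1+\mathbf EZ_0)\,\xi}=\frac1{(1+\mathbf EZ_0)\,w(s)}.
$$

For general $M$, the number of jobs is distributed as $\sup_t[N_1(st)-N_2(MS(t/M))]$, where $N_1,N_2$ are independent unit Poisson processes and $S$ belongs to the channel with $M=1$. Jensen's inequality, conditional on the channel, gives $L(s)\ge M\ell(s)$.

For small $\zeta>0$, both $\sup_t[N_1(st)-(s+\zeta)t]$ and $\sup_y[(1-\zeta)y-N_2(y)]$ have finite means. Therefore
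$$
L(s)\le C_\zeta+(1-\zeta)M\,\ell\Big(\frac{s+\zeta}{1-\zeta}\Big),
$$
with $C_\zeta$ independent of $M$. Letting $M\to\infty$ and then $\zeta\to0$ proves (6).

*Exponential curve.* Let $Z_0$ be exponential with a rate drawn uniformly from $[\beta,\beta+1/\varepsilon]$, where $\varepsilon\beta=1/(e^{1/\varepsilon}-1)$. Then
$$
H(w)=\varepsilon\ln\Big(1+\frac1{\varepsilon(w+\beta)}\Big),\qquad \mathbf EZ_0=1.
$$
For $q>0$ and small $\varepsilon$,
$$
\varepsilon\,w(\varepsilon q)=\frac1{e^{q/(1-\varepsilon q)}-1}-\varepsilon\beta.
$$
Thus $1/(\varepsilon w(\varepsilon q))\to e^q-1$ as $\varepsilon\to0$.

*Kinked curve.* Let $Z_0$ be exponential with mean $\varepsilon$ with probability $1-\varepsilon^2$, and exponential with mean $\varepsilon^{-2}$ otherwise. For $y>0$,
$$
\frac{H(\varepsilon/y)}\varepsilon=\frac{(1-\varepsilon^2)y}{y+\varepsilon^2}+\frac y{1+\varepsilon y}\longrightarrow1+y.
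$$
The left side increases in $y$, and it equals $q/(1-\varepsilon q)$ at $y=\varepsilon/w(\varepsilon q)$. Hence $\varepsilon/w(\varepsilon q)\to(q-1)_+$.

All these limits, including (6), concern monotone functions with continuous limits. They are therefore uniform on the compact intervals involved. Choose $\varepsilon$ small and then $M$ large. ∎

## Appendix C: Proofs of Lemmas 3–5

**Lemma 3(a).** Ranks in $[u,\lambda]$ are admitted at rate at least $(P-u)_+$. By Lemma 1(b),
$$
\int_0^\lambda\psi D=\int_{[0,\lambda)}\Big(\int_u^\lambda D\Big)d\psi(u)\ge\int_{[0,P)}L(P-u)\,d\psi(u)=\langle\Psi,L\rangle_P. \tag{7}
$$
Together with (1), this gives $W\le B(L)$.

For a $K$-item menu, let $A_1,\ldots,A_k$ be the sets of ranks choosing the items that have positive admitted rate. Order them so that the averages $b_i$ of $\psi$ over $A_i$ are nondecreasing, and put $b_0=0$. Let $u_j=\sum_{i\le j}\int_{A_i}x$, and let $f$ be the profile with slope $b_i$ on $[u_{i-1},u_i]$. Since $D$ is constant on each $A_i$,
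$$
\int\psi D\ge\sum_i(b_i-b_{i-1})\int_{A_i\cup\dots\cup A_k}D\ge\sum_i(b_i-b_{i-1})L(P-u_{i-1})=\langle f,L\rangle_P.
$$
Since $x$ is constant on each $A_i$, $0\le x\le1$, and $\psi$ is nondecreasing,
$$
f(u_j)=\int_{A_1\cup\dots\cup A_j}x\psi\ge\Psi(u_j).
$$
So $f\ge\Psi_\pi$ for $\pi=\{u_j\}$. By (1), the value is at most $B_K(L)$.

**Lemma 3(b).** Given $Q$ and $\pi$, admit ranks in $(u_{i-1},u_i]$ to class $i$, and give higher classes priority. If $X$ is exponential or there is only one class, classes $i,\ldots,k$ together hold $L(Q-u_{i-1})$ jobs on average. The class delays are therefore
$$
d_i=\frac{L(Q-u_{i-1})-L(Q-u_i)}{\Delta_i}. \tag{8}
$$
They are nonincreasing in $i$, by convexity. Set $d_{k+1}=0$ and $c_{k+1}=V$, and charge
$$
c_i=c_{i+1}-\theta(u_i)(d_i-d_{i+1}). \tag{9}
$$
Rank $u_i$ is indifferent between options $i$ and $i+1$, where option $k+1$ is balking. Since $\theta$ is nondecreasing and $d_i$ is nonincreasing, the intended choices form an equilibrium.

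The value is $VQ-\sum_id_i(\Psi(u_i)-\Psi(u_{i-1}))$. This is immediate for welfare, and follows from (9) by summation by parts for revenue. By (3), it equals $VQ-\langle\Psi_\pi,L\rangle_Q$.

**Lemma 3(c).** Order the admitted stream by the mean delay of its reports, breaking ties at random. Each admitted job then has a position $v$, uniform on $[0,P]$, whose mean delay $d(v)$ is nondecreasing. Put $g(s)=\int_0^sd(v)\,dv$ on $[0,P]$. Any substream of rate $s$ defined by ranks holds at least $g(s)$ jobs on average. So (7) holds with $g$ in place of $L$, and the value is at most $B(g)$.

Now fix $Q\le P$ and $\pi$. Give each class-$i$ job an independent uniform position in $[Q-u_i,Q-u_{i-1}]$. Generate a Poisson stream of dummy jobs of rate $P-Q$, with positions uniform in $(Q,P]$ and sizes distributed as $X$. Draw for each job a fictitious report from the conditional law given its position. Run the original scheduler, leaving the channel unused whenever it serves a dummy.

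The scheduler's input has its original law. Class $i$ therefore has delay (8) with $g$ in place of $L$. The prices (9) give the value $VQ-\langle\Psi_\pi,g\rangle_Q$. ∎

**Lemma 4.** (a) Let $h$ be the one of $\Psi,g$ that is not $f$. By (2) and (4),
$$
\langle f_\pi,h\rangle_{rP}=\int_{[0,rP)}f_\pi(rP-v)\,dh'(v)\le r\int_{[0,P)}f(P-v)\,dh'(v)=r\langle\Psi,g\rangle_P.
$$
By (3), the left side is a cost appearing in $B_K(g)$ with $Q=rP$. Hence $B_K(g)\ge r(VP-\langle\Psi,g\rangle_P)$ for every $P$. If $f=\Psi$, this holds for every $g$, and Lemma 3(c) gives $W_K\ge rW$.

(b) Use cells of length $\Delta=P/(K+1)=\delta P$. For $0<u\le K\Delta$, let $u'\le u+\Delta$ be the right endpoint of the cell containing $u$. Convexity gives
$$
\frac{f_\pi(u)}u\le\frac{f(u')}{u'}\le\frac{f(u+\Delta)}{u+\Delta}.
$$
Since $u/(u+\Delta)\le K/(K+1)$, (4) follows. ∎

**Lemma 5.** For exponential $X$, Lemmas 3 and 4 give
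$$
B(L)\ge W\ge W_K=B_K(L)\ge\tfrac K{K+1}B(L)\quad\text{for all }K.
$$
Hence $W=B(L)$.

Let $\hat\Psi$ and $\hat V$ be the given data, and let $\hat L(q)=L(\varepsilon q)/C$ approximate $g$. Set
$$
\lambda=\varepsilon a,\qquad V=\hat V/\varepsilon,\qquad\Psi(u)=(\varepsilon/C)\,\hat\Psi(u/\varepsilon).
$$
By a change of variables, $W$ and $W_K$ equal $B(\hat L)$ and $B_K(\hat L)$ for the given data. By (2), replacing $\hat L$ with $g$ changes each of these by at most $\sup\hat\Psi'\cdot\|\hat L-g\|_\infty$. This bound does not depend on $K$. ∎

## Appendix D: Proof of Theorem 1

The guarantee follows from Lemma 4. For the example, work on $[0,a]$ with
$$
\Psi(u)=e^u-1,\qquad g(s)=e^s-1,\qquad V=(a+1)e^a.
$$
Since $\langle\Psi,g\rangle_P=Pe^P$, taking $P=a$ gives $B(g)\ge a^2e^a$.

Let $\kappa(t)=(e^t+e^{-t}-2)/t^2=1+t^2/12+\cdots$, a power series with nonnegative coefficients. The function $t\kappa(t)$ is convex. Pad a partition with empty cells so that it has $K$ of them. Then (3) and Jensen's inequality give
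$$
\langle\Psi_\pi,g\rangle_Q=e^Q\sum_i\Delta_i\kappa(\Delta_i)\ge Qe^Q\kappa(Q/K).
$$
Write $y=a-Q$ and $\kappa=\kappa(Q/K)$. Then
$$
a^2e^a-(VQ-Qe^Q\kappa)=e^a\big[y^2+Q(y-1+\kappa e^{-y})\big]\ge e^a\big[y^2+Q\ln\kappa\big],
$$
where we used $e^t\ge1+t$ with $t=\ln\kappa-y$. Consequently,
$$
1-\frac{B_K(g)}{B(g)}\ge\min_{0\le Q\le a}\frac{(a-Q)^2+Q\ln\kappa(Q/K)}{a^2}. \tag{10}
$$
Also $\kappa(t)=e^t\big((1-e^{-t})/t\big)^2\ge e^t/(1+t)^2$. The right side of (10) is therefore at least
$$
\min_q\Big[(1-q)^2+\frac{q^2}K\Big]-\frac{2\ln(1+a)}a=\frac1{K+1}-\frac{2\ln(1+a)}a.
$$
The error term does not depend on $K$. Take $a$ large and apply Lemma 5. ∎

## Appendix E: Proof of Theorem 2

*Lower bound.* Use the example of Appendix D with $a=\min\{K,\ln R\}$. Its spread is $e^a\le R$, and rescaling preserves spread. If $Q\le a/2$, the quotient in (10) is at least $1/4$. Otherwise it is at least
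$$
\frac1{2a}\ln\Big(1+\frac{a^2}{48K^2}\Big)\ge\frac a{98K^2}.
$$
Lemma 5 gives an instance with loss at least $a/(100K^2)$.

*Upper bound.* Let $n=\lfloor K/3\rfloor$. If $n<\ln R$, then $K\le6\ln R$ and Theorem 1 suffices. Assume $n\ge\ln R$, so that $n\ge1$ and $n\ge K/5$. Put
$$
\delta=\frac{16\ln R}{n^2}\le\frac{400\ln R}{K^2}.
$$
We may assume $\delta<1$. We verify (4) for $f=\Psi$.

Write $Q=rP$, $y=u/Q$ and $\psi_*=\psi(Q/2)$. Convexity gives $r\Psi(u+\delta P)-\Psi(u)\ge\delta Q\,G(u)$, where
$$
G(u)=\psi(u)-\frac{\Psi(u)}Q=(1-y)\psi(u)+\frac1Q\int_0^u\big(\psi(u)-\psi(v)\big)\,dv.
$$
In particular,
$$
G\ge\frac{\psi}2\quad(y\le\tfrac12),\qquad G\ge(1-y)\psi_*+\frac{\psi-\psi_*}2\quad(y\ge\tfrac12). \tag{11}
$$

Cut $[0,Q]$ at the following points:

- $y=1/2$, and $y=1-(i/n)^2$ for $1\le i<n$;
- where $\psi$ first reaches $\psi(0)R^{j/n}$, for $1\le j<n$;
- where $\psi$ first reaches $\psi_*(1+(j/n)^2)$, for $1\le j\le n$.

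Levels that are not reached are omitted. There are at most $3n\le K$ cells.

Take $u$ inside a cell. Let $Qy_+$ be the cell's right endpoint and $\omega$ the oscillation of $\psi$ on its interior. Then $\Psi_\pi(u)-\Psi(u)\le Q\,\omega\,(y_+-y)$. It remains to show that $\omega(y_+-y)\le\delta G(u)$.

Every cell has $y_+-y\le2/n$ and $\omega\le(R^{1/n}-1)\psi(u)\le(2\ln R/n)\psi(u)$. If $y\le1/2$ or $\psi(u)\ge2\psi_*$, then $G\ge\psi/4$ by (11), and the claim follows.

On each remaining cell there are $i,j\ge0$ such that
$$
i^2\le n^2(1-y)\le(i+1)^2,\qquad j^2\le n^2(\psi/\psi_*-1)\le(j+1)^2.
$$
If $(i,j)\ne(0,0)$, then $(2i+1)(2j+1)\le\frac92(i^2+j^2)$, and (11) gives $G\ge\psi_*(i^2+j^2)/(2n^2)$. Hence
$$
\omega(y_+-y)\le\frac{\psi_*(2i+1)(2j+1)}{n^4}\le\frac{9G}{n^2}.
$$
If $i=j=0$, then $\omega(y_+-y)\le\psi_*(1-y)/n^2\le G/n^2$. Since $16\ln R>9$, both bounds suffice, and Lemma 4 applies. ∎

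## Appendix F: Proof of Theorem 3

*Guarantee.* By homogeneity, it suffices to verify (4) for $f(u)=u^2$ and $P=1$. Put $\varphi=\pi/(4K+2)$, $r=\cos^2\varphi$ and $\delta=\sin^2\varphi$.

Write $u=r-s$ and cut at $s_j=\cos\varphi\,\sin(2j\varphi)$ for $0\le j\le K$. These points increase from $s_0=0$ to $s_K=r$. The sine spacing is suggested by Sas's work on inscribed polygons [19].

With $\beta=(2j-1)\varphi$, we have
$$
s_{j-1}+s_j=2r\sin\beta,\qquad s_{j-1}s_j=r(\sin^2\beta-\delta).
$$
On the corresponding cell, $f_\pi(u)=(r-s)^2+(s-s_{j-1})(s_j-s)$. Hence
$$
r(u+\delta)^2-f_\pi(u)=\delta(r-s^2)-(s-s_{j-1})(s_j-s)=r(s-\sin\beta)^2\ge0.
$$
Lemma 4 gives $W_K\ge rW$.

*Sharpness.* On $[0,2]$, take $\Psi(u)=u^2$, $g(s)=(s-1)_+$ and $V=2$. Then
$$
B(g)\ge4-2\int_0^2g=3,\qquad B_1(g)=\max_{0\le Q\le2}\{2Q-Q(Q-1)_+\}=\frac94.
$$
A rescaled copy of $u^2$ is the cost curve of a uniform distribution, for either objective. Lemma 5 completes the proof. ∎

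## Appendix G: Proof of Theorem 4

By (5) and rescaling, we may assume $L(s)=s/(1-s)$. By Lemmas 3 and 4, the guarantees follow once (4) holds for $f=L$ and every $P<1$.

*Reduction to full load.* Write $u=Pt$, and consider a cell $t\in[\alpha,\beta]\subset[0,r]$. The chord of $t/(1-Pt)$ over this cell is
$$
\frac{t-P\alpha\beta}{(1-P\alpha)(1-P\beta)}.
$$
With $y=t+\delta$, condition (4) becomes
$$
\Phi(P):=ry(1-P\alpha)(1-P\beta)-(t-P\alpha\beta)(1-Py)\ge0.
$$
The coefficient of $P^2$ is $-\delta\alpha\beta y\le0$, so $\Phi$ is concave. Also $\Phi(0)=\delta(r-t)\ge0$. It therefore suffices to check $P=1$.

Put $z=1-t$, $a=1-\beta$ and $b=1-\alpha$, so that $\delta\le a\le z\le b\le1$. Then
$$
\Phi(1)=rab-(z-\delta)(a+b-\delta ab-z).
$$
The product of the last two factors is at most a quarter of the square of their sum, and that sum is nonnegative. So it suffices to divide $[\delta,1]$ into $K$ cells $[a,b]$, each satisfying
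$$
a+b-\delta ab-\delta\le2\sqrt{rab}. \tag{12}
$$

(a) Inequality (12) is equivalent to
$$
(\sqrt b-\sqrt a)^2\le\delta\Big(1+ab-\frac{2\sqrt{ab}}{1+\sqrt r}\Big).
$$
The right side is at least $\delta\big(1-(1+\sqrt r)^{-2}\big)$. Take $\sqrt\delta=6/(5K+6)$. Then $r\ge85/121$, so the right side is at least $25\delta/36$. Cells equally spaced in $\sqrt z$ have
$$
\sqrt b-\sqrt a=\frac{1-\sqrt\delta}{K}=\frac56\sqrt\delta,
$$
as required.

(b) For the single cell $[\delta,1]$, (12) reads $1-\delta^2\le2\sqrt{r\delta}$. It holds with equality at $\delta=\delta_*$, which proves the guarantee.

For sharpness, let $\delta=\delta_*$ and $u_*=r(1+\delta)/2=\sqrt{r\delta}$. Take
$$
\lambda=1,\qquad\Psi(u)=(u-u_*)_+,\qquad V=\frac{1-u_*}{\delta^2}.
$$
The flat-price value $VQ-(Q-u_*)_+/(1-Q)$ is concave, and its derivative vanishes at $Q=r>u_*$. Hence $W_1=Vr-(r-u_*)/\delta$.

For $P>u_*$, we have $\langle\Psi,L\rangle_P=L(P-u_*)$. Since $W=B(L)$, letting $P\uparrow1$ gives
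$$
W\ge V-\frac{1-u_*}{u_*}>0.
$$
The two expressions for $u_*$ imply $u_*(r-u_*)=r\delta(1-u_*)$. Therefore
$$
W_1=r\Big(V-\frac{1-u_*}{u_*}\Big)\le rW.
$$

(c) Take $\lambda=V=1$ and $\Psi(u)=u^2$. Then $W>0$. Since $L''\ge2$, (2) and (3) give
$$
\langle\Psi_\pi,L\rangle_Q-\langle\Psi,L\rangle_Q=2\int_0^Q(L_{\pi^*}-L)\ge\frac13\sum_i\Delta_i^3\ge\frac{Q^3}{3K^2}.
$$
A tariff with $Q\le W/2$ has value at most $W/2$. Any other has value at most $W-W^3/(24K^2)$. The loss is thus at least $\min\{1/2,\,W^2/(24K^2)\}$. ∎
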